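\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\rP}{\mathrm{P}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\supp}{supp}

\title{\bf Selection of Nodal Homophily and Nodal Effects in Directed Networks with Unknown Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xing, Wang, Wood and Zou (2025) proved an oracle property for nodal homophily and nodal effects in a dense directed network with independent dyads and a fixed number of features. We replace their density and reciprocity terms by an unknown function of the unlabeled graph. This allows sparse networks, latent structure, and subgraph interactions of any fixed order and strength. A regularized conditional likelihood selects the relevant features consistently, among nearly exponentially many candidates, without specifying or estimating the dependence. For $n$ nodes, density $\rho$, and $s$ relevant binary features out of $m$, we show under explicit growth conditions that the minimax squared signal strength is of order $\log m/\{\rho n\min(n,n^22^{-s})\}$. Unknown dependence therefore costs nothing in rate exactly when $2^s=O(n)$. The full oracle property, including asymptotic normality, holds under unknown dependence when the average degree is below a small multiple of $\log n$. Above a large multiple of $\log n$, no method can estimate the coefficients consistently throughout the model.
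\end{abstract}

\section{Introduction}

A tie in a social network may form because of who the two actors are, or because of the ties that already surround them. The first mechanism is described by nodal homophily and nodal effects. The second includes reciprocity, transitive closure, popularity and hidden groups. An analyst who wants to know which of many recorded features matter can seldom list all mechanisms of the second kind.

One line of work assumes that dyads are independent, possibly given node parameters or latent positions. \citet{Yan2019} and \citet{Stein2021} treat degree heterogeneity, and \citet{Feng2025} and \citet{Yan2026} treat reciprocity. Selection of nodal features is studied by \citet{Wang2024}, \citet{Crenshaw2026} and \citet{XingYu2026}. Our starting point is Theorem 2 of \citet{Xing2025}. It states that, with independent dyads and a fixed parameter vector, an adaptive LASSO selects the nonzero homophily and nodal coefficients and estimates them with the oracle normal limit.

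A second line of work allows dependent dyads but specifies the form of the dependence. For pseudolikelihood estimators, \citet{Stewart2020} obtain rates in increasing dimension and \citet{Deb2025} proves central limit theorems beyond weak dependence. \citet{Mukherjee2026} show that joint estimation can be ill-conditioned even with two parameters. \citet{Buttazzo2024} use the LASSO to choose terms of an exponential random graph model (ERGM). To our knowledge, no earlier result gives consistent selection of nodal features when the dependence is left unspecified.

This article gives such a result and determines its limits. First, we prove selection consistency for categorical and continuous features under unknown dependence, at every density down to bounded average degree. Second, for categorical features we let the number of relevant features grow and the signals shrink, and for binary features we prove a matching lower bound. Third, we extend the full oracle property to unknown dependence up to logarithmic average degree, and show that this order cannot be raised. With independent dyads, the conclusions of \citet{Xing2025} are recovered for $\log m=o(n/\log^2n)$ candidates.

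The method combines several older ideas. Relabeling nodes underlies the tests of \citet{Mantel1967} and \citet{Krackhardt1988}, and \citet{Butts2007} introduced exponential families on such relabelings. For independent observations, conditioning on permutations to remove an unknown base measure goes back to \citet{Kalbfleisch1978}; see \citet{Liang2000} for a pairwise version and \citet{Ning2017} for high dimensions. We bin continuous features as in the local permutation tests of \citet{Kim2022}. Our use of Hellinger affinities with a complexity penalty follows \citet{Barron1991}. The new parts are the bound on the power of relabeling that is uniform over the dependence, the resulting selection theory, and the lower bounds.

Section \ref{S2} defines the model. Section \ref{S3} gives the estimator and the theorems, and Section \ref{S4} concludes. The conditions are listed in the Appendix, and all proofs are in the supplementary material that follows it.

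\section{A Directed Network Model with Unknown Dependence}\label{S2}

Let $X$ be the adjacency matrix of a directed graph on $[n]$ without loops. Node $i$ has features $v_{i1},\dots,v_{im}$, collected in $V$. For $B\subseteq[m]$, a subscript $B$ restricts to the features in $B$. Feature $k$ has a known similarity function $w_k$ and a known score $g_k$, both bounded by one in absolute value. Put
\[
a_k(u,z)=\big(w_k(u,z),g_k(u),g_k(z)\big)^\top,\qquad S_k(x)=\sum_{i\ne j}x_{ij}\,a_k(v_{ik},v_{jk}).
\]
The vector $\beta_k=(\gamma_k,\zeta_k,\eta_k)^\top$ holds the homophily, out-edge and in-edge coefficients of feature $k$. Stack these blocks into $S(x)$ and $\beta$.

For a permutation $\pi$, write $x^\pi_{ij}=x_{\pi(i)\pi(j)}$. A function $h\ge0$, not identically zero, is \emph{invariant} if $h(x^\pi)=h(x)$ for all $x$ and $\pi$. Our model is
\begin{equation}\label{model}
\rP(X=x\mid V)\propto h(x)\exp\{\beta_0^\top S(x)\},\qquad h\text{ invariant and unknown}.
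\end{equation}
Equivalently, $X$ has law $P_{h,\mu}(x)\propto h(x)e^{\langle\mu,x\rangle}$ with $\mu_{ij}=\sum_k\beta_{0k}^\top a_k(v_{ik},v_{jk})$. Here $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Frobenius product and norm over off-diagonal entries. For vectors, $|\cdot|$ is the Euclidean norm.

Let $\supp\beta=\{k:\beta_k\neq0\}$. The relevant features are $K=\supp\beta_0$, and $\beta_{\min}=\min_{k\in K}|\beta_{0k}|$. Throughout, $\|\beta_0\|_1\le L$ for a constant $L\ge3$, and $n\ge L$.

Two conditions on $h$ are stated in the Appendix in terms of a density level $\rho\in(0,1]$. Condition (C1) says that linear statistics of $X$ vary at least as much, up to a constant, as with independent edges of density $\rho$. Condition (C2) says that each edge has conditional odds of order $\rho$. Some condition is needed: if $h$ is supported on regular graphs, nodal effects do not change the law of $X$. Neither condition requires weak dependence.

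\begin{example}[Independent dyads]\label{ex1}
The model of \citet{Xing2025} corresponds to
\[
h(x)=\exp\Big\{\theta_1\sum_{i<j}x_{ij}x_{ji}+\theta_2\sum_{i\ne j}x_{ij}\Big\}.
\]
With $\rho=\min(1,e^{\theta_2})$, (C1) holds if $\theta_2$ and $\theta_1+2\theta_2$ are bounded above. If $|\theta_1|$ is also bounded, (C2) holds.
\end{example}

\begin{example}[ERGMs with unknown terms]\label{ex2}
Let $\log h(x)=\sum_l\vartheta_l n^{2-n_l}t_l(x)$ be a finite sum, where $t_l$ counts copies of a directed graph on $n_l$ nodes. This is the scaling of \citet{Chatterjee2013}. Both conditions hold with $\rho=1$ for all fixed $\vartheta_l$, including points of phase transition. They also hold with $\rho=1/n$ when $\log h(x)=-\log n\sum_{i\ne j}x_{ij}+\sum_i\phi(d_i^{\rm out},d_i^{\rm in})$, for any Lipschitz function $\phi$ of the degrees.
\end{example}

\begin{example}[Latent structure]\label{ex3}
Let $h$ be the probability mass function of a stochastic block model, latent space model or other graphon model whose edge odds are uniformly of order $\rho$. Both conditions hold. The latent variables are tilted together with the graph in \eqref{model}, so this differs from a model whose random effects are independent of the features.
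\end{example}

These claims are verified in Section \ref{P0}.

\section{Methodology}\label{S3}

\subsection{Relabeling and Regularized Conditional Likelihood Estimation}

Exchanging two nodes does not change $h$. If the two nodes agree on all relevant features, it does not change the probability of the graph either. We therefore look for the smallest set of features for which such exchanges appear to have no effect.

Choose an integer $\bar s\ge|K|$; when all features are categorical, $\bar s=m$ is allowed. Put $\lambda=20\log(mn)$, and split the nodes into $\cN_1=[\lfloor n/2\rfloor]$ and $\cN_2=[n]\setminus\cN_1$. Divide each categorical feature into its levels. A continuous feature takes values in a unit cube of dimension at most $r$, which we divide into cubes of side $\delta=1/\lceil n^{1/(r\bar s+1)}\rceil$. For $B\subseteq[m]$, products of these pieces over $k\in B$ are called $B$-cells.

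Within each $B$-cell, pair the nodes of $\cN_1$ in increasing order, leaving at most one unpaired. If $B$ contains a continuous feature, keep at most $\lceil\lambda/\sqrt\delta\rceil$ pairs in total, those with the smallest indices. Call the set of pairs $\cM_B$; it depends only on $V_B$. Let $G_B$ be the group generated by swapping these pairs, and define
\begin{equation}\label{ell}
\ell_B(\beta)=\beta^\top S(X)-\log\avg_{\pi\in G_B}\exp\{\beta^\top S(X^\pi)\},
\end{equation}
where $\avg$ is the arithmetic mean. Call $B$ \emph{adequate} if
\begin{equation}\label{adequate}
\ell_B(\beta)\le\lambda|\supp\beta|\quad\text{whenever }\supp\beta\subseteq B^c,\ |\supp\beta|\le\bar s,\ \|\beta\|_\infty\le n.
\end{equation}
The selected set $\hat K$ is an adequate set of smallest size among those with $|B|\le\bar s$, or the empty set if there is none. It uses no knowledge of $h$, $\rho$ or $L$.

To estimate coefficients, we use the pairs $\cM_\emptyset=\{\{1,2\},\{3,4\},\dots\}$ and a fixed integer $b_0\ge1$. Call a pair \emph{simple} if at most $b_0$ edges meet it and each of them has its other end in $\cN_2$. With $\pi_\omega$ the swap of pair $\omega$, put
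\begin{equation}\label{Lc}
z_\omega=S_{\hat K}(X)-S_{\hat K}(X^{\pi_\omega}),\qquad \cL_c(\beta_{\hat K})=-\sum_{\omega\text{ simple}}\log\{1+\exp(-\beta_{\hat K}^\top z_\omega)\}.
\end{equation}
The final step is the adaptive LASSO of \citet{Zou2006},
\begin{equation}\label{alasso}
\hat\theta=\arg\min_\theta\Big\{-\cL(\theta)+n^{1/4}\sum_j|\theta_j|/|\tilde\theta_j|\Big\},\qquad\tilde\theta=\arg\max_\theta\cL(\theta).
\end{equation}
Under unknown dependence we take $\cL=\cL_c$ and $\theta=\beta_{\hat K}$. Under Example \ref{ex1} we may instead take the ordinary log-likelihood, with $\theta=(\theta_1,\theta_2,\beta_{\hat K})$. Coordinates with $\tilde\theta_j=0$, and those of features outside $\hat K$, are set to zero.

\subsection{Asymptotic Theory}

We begin with a finite-sample bound for fixed features. For a pair $\omega=\{i,i'\}$ and the constant $\kappa$ of (C1), let
\[
R_\omega=\sum_{j\in\cN_2}\{(\mu_{ij}-\mu_{i'j})^2+(\mu_{ji}-\mu_{ji'})^2\},\qquad I_B=\sum_{\omega\in\cM_B}\min(1,\kappa\rho R_\omega).
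\]

\begin{theorem}\label{T1}
Let the features be fixed and categorical.
\begin{enumerate}
\item For every invariant $h$, $\rP(|\hat K|>|K|)\le1/(mn)$.
\item If (C1) holds and $I_B\ge40\lambda|K\setminus B|$ for all $B$ with $|B|\le|K|$, then $\rP(\hat K\ne K)\le2/(mn)$.
\end{enumerate}
\end{theorem}

The dependence enters only through $\kappa\rho$. The next theorem evaluates $I_B$ under Condition (C3), where nodes are sampled independently and the features of one node may be correlated.

\begin{theorem}\label{T2}
Assume (C1) and (C3). Let every feature have at most $q$ levels, let $|K|\le s$, and put $\tau=\min(n,n^2q^{-s})$. There is a constant $C=C(\kappa)$ such that $\rP(\hat K=K)\to1$, uniformly in $h$ and $\beta_0$, provided that
\[
\tau\ge Cs\log(mn)\qquad\text{and}\qquad\beta_{\min}^2\ge\frac{C\log(mn)}{\rho n\tau}.
\]
\end{theorem}

Here $m$, $s$, $\rho$, $h$ and $\beta_0$ may all vary with $n$. For bounded $s$, the theorem allows $\log m$ up to a small multiple of $n$, and signals of order $\{\log(mn)/(\rho n^2)\}^{1/2}$.

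We now turn to fixed coefficients, as in \citet{Xing2025}. Let $\cA$ be the set of nonzero coordinates of the true parameter $\theta_0$. Let $J=-\nabla^2\cL(\theta_0)$, computed with the features in $K$, and let $J_\cA$ be its block on $\cA$.

\begin{theorem}[Oracle property]\label{T3}
Assume (C1)--(C3), with categorical features, continuous features, or both. Let $\bar s=s$, $K\ne\emptyset$ and $\beta_{0K}$ be fixed. Suppose that $n\rho$ is bounded away from zero and $\log m=o(n/\log^2n)$.
\begin{enumerate}
\item (Selection consistency) $\rP(\hat K=K)\to1$.
\item (Unknown dependence) There is $c_0=c_0(\kappa,L)>0$ such that, if $n\rho\le c_0\log n$, the estimator \eqref{alasso} with $\cL=\cL_c$ satisfies
\begin{equation}\label{oracle}
\rP(\{j:\hat\theta_j\ne0\}=\cA)\to1,\qquad J_\cA^{1/2}(\hat\theta_\cA-\theta_{0\cA})\xrightarrow{d}N(0,I).
\end{equation}
With probability tending to one, the eigenvalues of $J$ are at least $n^{3/4}$, and they are of order $n$ if $n\rho$ is bounded.
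\item (Independent dyads) In Example \ref{ex1} with fixed $\theta_1,\theta_2$, \eqref{oracle} holds for the ordinary log-likelihood, and the eigenvalues of $J$ are of order $N=n(n-1)/2$ with probability tending to one.
\end{enumerate}
\end{theorem}

When $J_\cA/N$ converges, part 3 is the conclusion of Theorem 2 of \citet{Xing2025}, now with a growing number of candidates. Parts 1 and 2 remove dyadic independence. At bounded average degree, the rate in part 2 is the square root of the number of edges, as it would be with independent dyads.

\subsection{Minimax Lower Bounds}

In this subsection the $v_{ik}$ are independent fair signs, $w_k(u,z)=uz$ and $g_k(u)=u$. This is an affine recoding of binary features with the matching similarity. We take $\kappa$ below a constant that depends only on $L$. Define
\[
\mathcal R(\epsilon)=\inf_{\tilde K}\sup_{h,\beta_0}\rP\{\tilde K(X,V)\ne K\}.
\]
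The supremum is over invariant $h$ satisfying (C1) and (C2), and over $\beta_0$ with $\|\beta_0\|_1\le L$, $|K|\le s$ and $\beta_{\min}\ge\epsilon$. Neither $h$ nor $\beta_0$ may depend on $V$.

\begin{theorem}\label{T4}
Let $m\to\infty$, $m\ge2s$, $0<\epsilon\le1$ and $\tau=\min(n,n^22^{-s})$.
\begin{enumerate}
\item If $\rho n^2\epsilon^2=o(\log m)$, then $\mathcal R(\epsilon)\to1$. This remains true when $h$ is known and the edges are independent.
\item Let $s\ge2$, $\tau\ge\log m$ and $\rho\tau\ge(\log n)^{14}$. If $\rho n\tau\epsilon^2=o(\log m)$, then $\mathcal R(\epsilon)\to1$.
\item There are absolute constants $c_1,C_1>0$ with the following property. If $n\rho\ge C_1\log n$, there are two models \eqref{model} satisfying (C1) and (C2), both with $K=\{1\}$, one with $\beta_{01}=(0,1,0)^\top$ and one with $\beta_{01}=(c_1,1,0)^\top$, whose laws of $(X,V)$ are within $4/n$ in total variation.
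\end{enumerate}
\end{theorem}

Suppose that $m\ge n^c$ for some $c>0$, that $\tau\ge Cs\log(mn)$, and that either $2^s=O(n)$ or $\rho\tau\ge(\log n)^{14}$. Theorems \ref{T2} and \ref{T4} then identify the minimax signal strength $\epsilon_*$:
\[
\epsilon_*^2\asymp\frac{\log m}{\rho n^2}\,\max\Big(1,\frac{2^s}{n}\Big).
\]
The first factor is unavoidable even with independent edges. The second is the price of not knowing $h$. It appears when the relevant features begin to identify individual nodes, so that a function of the unlabeled graph can imitate the effect of a further feature.

Part 3 shows that the degree restriction in Theorem \ref{T3}(2) is sharp up to a constant. In denser networks the relevant features can still be found. In general, however, one can neither estimate their coefficients nor decide which of the three terms of a feature are present.

\section{Conclusion}\label{S4}

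Consistent selection of nodal features needs neither independent dyads nor a model for their dependence. With up to $\log_2n$ relevant binary features, it is possible at the signal strength that independent edges would require. Inference on the coefficients is possible without a dependence model up to logarithmic average degree, and in general no further.

Several questions remain. We have not found the optimal signal strength for continuous features, and we do not claim that \eqref{Lc} is efficient. The selector searches over subsets and its constants are conservative. Remark \ref{comp} gives a polynomial-time version for categorical features and bounded $\bar s$, but the degree of the polynomial is large, and we report no numerical study.

\section*{Appendix: Technical Conditions}

The constants $\kappa\in(0,1]$, $q\ge2$ and $r\ge1$ do not depend on $n$. These conditions are specific to this article and are not those carrying the same labels in \citet{Xing2025}.

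\begin{enumerate}
\item[(C1)] For every matrix $\mu'$ with entries in $[-L,L]$ and every real matrix $y$, the variance of $\langle y,X\rangle$ under $P_{h,\mu'}$ is at least $\kappa\rho\|y\|^2$.
\item[(C2)] The function $h$ is positive, and adding one edge to any graph multiplies $h$ by a factor in $[\kappa\rho,\rho/\kappa]$.
\item[(C3)] The rows of $V$ are independent and identically distributed, and $h,\beta_0$ do not depend on $V$. Feature $k$ takes values in a set of at most $q$ points or in a unit cube of dimension at most $r$, whose uniform law is $\nu_k$. For $|B|\le2s$, the density of $v_{iB}$ with respect to $\nu_B=\bigotimes_{k\in B}\nu_k$ lies in $[\kappa,1/\kappa]$. These densities, $w_k$ and $g_k$ are $1/\kappa$-Lipschitz in the continuous coordinates. The covariance matrix of $a_k(u,z)$ under $\nu_k\otimes\nu_k$ is at least $\kappa I$.
\end{enumerate}

\section*{Supplementary Material}
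\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

The positive constants $c,C$ do not depend on $n$ and may change from line to line. An event holds \emph{with high probability} if its probability tends to one.

\section{Verification of the Examples}\label{P0}

For an ordered pair $e$ of nodes, let $\nabla_eF$ be the value of $F$ with edge $e$ present minus its value with $e$ absent.

\begin{proposition}\label{prop}
The following statements do not require invariance.
\begin{enumerate}
\item If (C2) holds and $\rho\sum_{f\ne e}|\nabla_e\nabla_f\log h(x)|\le C$ for all $e$ and $x$, then (C1) holds, possibly with a smaller $\kappa$.
\item Each of (C1) and (C2) is preserved under positive mixtures of functions $h$.
\end{enumerate}
\end{proposition}

\begin{proof}
Work under $P_{h,\mu'}$. Let $p_e$ be the probability of edge $e$ given all other entries, and put $\varepsilon_e=X_e-p_e$. For every $F$,
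\[
\E(\varepsilon_eF)=\E\{p_e(1-p_e)\nabla_eF\}.
\]
By (C2), $p_e(1-p_e)\asymp\rho$ and $|\nabla_ep_f|\le C\rho|\nabla_e\nabla_f\log h|$. Hence $Y=\sum_ey_e\varepsilon_e$ has mean zero, $\E(Y\langle y,X\rangle)\ge c\rho\|y\|^2$, and
\[
\E Y^2\le C\rho\|y\|^2+C\rho^2\,\E\sum_{e\ne f}|y_ey_f|\,|\nabla_e\nabla_f\log h|\le C\rho\|y\|^2.
\]
The Cauchy--Schwarz inequality gives (C1).

A tilt of a mixture is a mixture of the tilted components, and its variance is at least their average variance. This proves part 2 for (C1). The inequalities in (C2) are linear in $h$.
\end{proof}

A variance bound like part 1 was obtained for Ising models, by a different argument, in \citet{Dagan2021}.

In Example \ref{ex1}, the empty dyad has probability at least $c$ under $P_{h,\mu'}$, and each one-edge dyad has probability at least $c\rho$. So a dyad contributes at least $c\rho(y_{ij}^2+y_{ji}^2)$ to the variance. The claim about (C2) is immediate.

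In Example \ref{ex2}, an edge lies in $O(n^{n_l-2})$ node sets of size $n_l$, and each contains $O(1)$ other possible edges. This gives (C2) and the hypothesis of part 1. In the degree model, $\nabla_e\log h=-\log n+O(1)$, and $\nabla_e\nabla_f\log h$ is bounded and vanishes unless $e$ and $f$ share a node. Example \ref{ex3} follows from part 2, since edges are independent given the latent variables.

\section{Proof of Theorem \ref{T1}}

\begin{lemma}\label{null}
Suppose that $\E e^{\ell_K(\beta)}\le e^{\lambda/10}$ for every $\beta$ allowed in \eqref{adequate} with $B=K$. Then $K$ is adequate with probability at least $1-1/(mn)$.
\end{lemma}

\begin{proof}
Each coordinate of $S$ is bounded by $n^2$, so $\ell_K$ is $2n^2$-Lipschitz in the $\ell_1$ norm. Suppose that \eqref{adequate} fails at a vector with support $D$ of size $d\ge1$. Rounding its coordinates to the nearest multiples of $n^{-3}$ changes $\ell_K$ by at most $3d/n\le d$. For each $D$ there are at most $(27n^{12})^d$ rounded vectors. By Markov's inequality, the failure probability is at most
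\[
\sum_{d\ge1}(27mn^{12})^de^{\lambda/10-(\lambda-1)d}\le\sum_{d\ge1}\{74\,mn^{12}(mn)^{-18}\}^d\le\frac1{mn}.\qedhere
\]
\end{proof}

Every $\pi\in G_B$ is its own inverse, so
\[
\Delta_\pi:=\beta_0^\top\{S(X^\pi)-S(X)\}=\langle\mu^\pi-\mu,X\rangle.
\]

\begin{lemma}\label{aff}
Under (C1), for any fixed features and any $\pi\in G_B$,
\[
\E e^{\Delta_\pi/2}\le\exp\Big(-\frac{\kappa\rho}8\sum_{\omega\text{ swapped by }\pi}R_\omega\Big).
\]
\end{lemma}

\begin{proof}
Let $\varphi(t)=\log\E e^{t\Delta_\pi}$. Then $\varphi(0)=0$, and invariance of $h$ gives $\varphi(1)=0$. For $t\in[0,1]$, $\varphi''(t)$ is the variance of $\Delta_\pi$ under $P_{h,(1-t)\mu+t\mu^\pi}$. By (C1) it is at least $\kappa\rho\|\mu^\pi-\mu\|^2$. Thus $\varphi(1/2)\le-\kappa\rho\|\mu^\pi-\mu\|^2/8$. Since $\pi$ fixes every node of $\cN_2$, the entries between swapped pairs and $\cN_2$ contribute at least $\sum_\omega R_\omega$ to this squared norm.
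\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
For $\pi\in G_K$ we have $\mu^\pi=\mu$, so $X^\pi$ has the law of $X$. By \eqref{ell}, $e^{\ell_K(\beta)}$ averages to one over the graphs $x^\pi$, $\pi\in G_K$, for each $x$. Hence $\E e^{\ell_K(\beta)}=1$, and Lemma \ref{null} gives part 1.

For part 2, fix $B\ne K$ with $|B|\le|K|$. Put $D=K\setminus B$ and $d=|D|\ge1$, and regard $\beta_{0D}$ as a vector that vanishes outside $D$. The group $G_B$ fixes $S_B$, so $\ell_B(\beta_{0D})=\ell_B(\beta_0)$. Let $P$ be the mass function of $X$, and define the $G_B$-invariant functions
\[
\bar P(x)=\avg_{\pi\in G_B}P(x^\pi),\qquad b(x)=\avg_{\pi\in G_B}\sqrt{P(x^\pi)}.
\]
Invariance of $h$ gives $e^{-\ell_B(\beta_0)}=\bar P(X)/P(X)$. Averaging over $G_B$ and using $\sum_x\bar P(x)=1$, we obtain
\[
\E e^{-\ell_B(\beta_0)/2}=\sum_x\sqrt{P(x)\bar P(x)}=\sum_xb(x)\sqrt{\bar P(x)}\le\Big\{\sum_xb(x)^2\Big\}^{1/2}.
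\]
The same averaging and Lemma \ref{aff} give
\[
\sum_xb(x)^2=\sum_xb(x)\sqrt{P(x)}=\avg_{\pi\in G_B}\E e^{\Delta_\pi/2}\le\prod_{\omega\in\cM_B}\frac{1+e^{-\kappa\rho R_\omega/8}}2\le e^{-I_B/20}.
\]
The last step uses $1-e^{-y/8}\ge\min(y,1)/10$ for $y\ge0$. Therefore
\[
\rP(B\text{ is adequate})\le\rP\{\ell_B(\beta_{0D})\le\lambda d\}\le e^{\lambda d/2-I_B/40}\le(mn)^{-10d}.
\]
Because $|B\setminus K|\le d$, there are at most $m^d(m+1)^d$ such sets for each $d$. The probability that any of them is adequate is thus at most $1/(mn)$. If none of them is adequate and $K$ is, then $\hat K=K$.
\end{proof}

\begin{remark}\label{comp}
In Theorems \ref{T1} and \ref{T2}, the average in \eqref{ell} may be taken over the identity and $M=\lceil e^{2\lambda\bar s}\rceil$ independent uniform elements of $G_B$. Exchangeability preserves $\E e^{\ell_K(\beta)}=1$. By Jensen's inequality, $\E e^{-\ell_B(\beta_0)/2}$ increases by at most $M^{-1/2}\le e^{-\lambda d}$, and the resulting factor of two is absorbed in the union bound. For bounded $\bar s$, computing $\hat K$ then amounts to polynomially many concave maximizations of bounded dimension.
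\end{remark}

\section{Proof of Theorem \ref{T2}}

For $D\subseteq K$, let $R^D_\omega$ be $R_\omega$ computed with $\beta_{0D}$ in place of $\beta_0$.

\begin{lemma}\label{design}
Assume (C3) and $|K|\le s=O(\log n)$. There are $c,C$, depending only on $\kappa$, such that the following holds with high probability. For every $B$ with $|B|\le s$, $D=K\setminus B\ne\emptyset$ and $|\cM_B|\ge Cs\log(mn)$, at least $c|\cM_B|$ pairs in $\cM_B$ satisfy $R_\omega^D\ge cn|\beta_{0D}|^2$.
\end{lemma}

\begin{proof}
Put $f(u,z)=\sum_{k\in D}\beta_{0k}^\top a_k(u_k,z_k)$ and
\[
F(u,u',z)=\{f(u,z)-f(u',z)\}^2+\{f(z,u)-f(z,u')\}^2.
\]
First let $u,u',z$ be independent with law $\nu_D$. The Efron--Stein inequality and (C3) give
\begin{equation}\label{ES}
\E F\ge2\Var f(u,z)\ge2\kappa|\beta_{0D}|^2.
\end{equation}
Each difference in $F$ is a sum of independent centered terms bounded by $4|\beta_{0k}|$, so $\E F^2\le C|\beta_{0D}|^4$. Call $(u,u')$ good if $\int F(u,u',z)\,d\nu_D(z)\ge\kappa|\beta_{0D}|^2$. By the Jensen and Paley--Zygmund inequalities, $(u,u')$ is good with probability at least $c$.

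Now condition on $V_B$, which fixes $\cM_B$. The vectors $(v_{iD},v_{i'D})$, for $\{i,i'\}\in\cM_B$, are independent with densities at least $\kappa^4$. By Chernoff's bound, at least $c|\cM_B|$ of them are good, except with probability $e^{-c|\cM_B|}$. For large $C$, a union bound covers the at most $(m+1)^s$ sets $B$.

Finally, condition on the rows in $\cN_1$. For a good pair, $R_\omega^D$ is a sum of $|\cN_2|$ independent variables in $[0,Cs|\beta_{0D}|^2]$, each with mean at least $\kappa^2|\beta_{0D}|^2$. It is at least half its mean except with probability $e^{-cn/s}$. There are at most $n^22^s$ choices of the pair and of $D$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Since $\tau\ge1$, we have $s\le2\log_2n$. Fix $B$ with $|B|\le s$, and reveal the $B$-cells of the $n_1=|\cN_1|$ nodes in order. Suppose that at least $n_1/2$ nodes have been revealed and fewer than $n_1/8$ pairs formed. Then at least $n_1/4$ cells contain an unpaired node, so the next node completes a pair with probability at least $\kappa n_1/(4q^s)$. Hence $|\cM_B|$ stochastically dominates
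\[
\min\Big\{n_1/8,\ \mathrm{Bin}\big(\lfloor n_1/2\rfloor,\min\{1,\kappa n_1/(4q^s)\}\big)\Big\}.
\]
It follows that $|\cM_B|\ge c\tau$ except with probability $e^{-c\tau}$. A union bound and Lemma \ref{design} apply. Paired nodes agree on $B$, so $R_\omega=R_\omega^D$. With high probability, for all $|B|\le|K|$,
\[
I_B\ge c\tau\min\{1,\rho n\beta_{\min}^2|K\setminus B|\}\ge40\lambda|K\setminus B|.
\]
Apply Theorem \ref{T1} conditionally on $V$.
\end{proof}

\section{Proof of Theorem \ref{T3}}

We use the following coupling, conditionally on $V$. By (C2), the probability of an edge given any collection of other entries lies between $p_-=\kappa\rho e^{-L}/2$ and $p_+=\min(1,\rho e^L/\kappa)$. Generating the entries one at a time from independent uniform variables $W_e$ gives
\begin{equation}\label{couple}
1\{W_e\le p_-\}\le X_e\le1\{W_e\le p_+\}.
\end{equation}
In particular, all total degrees are at most $d_*=C(n\rho+\log n)$ with high probability. Note that $d_*\le Cn\rho\log n$.

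\subsection*{Part 1}

\emph{The set $K$ is adequate.} If all features in $K$ are categorical, then $\E e^{\ell_K(\beta)}=1$ as before. Otherwise, fix an allowed $\beta$ with support $D$, and condition on $(X,V_K)$. The law of $X$ given $V$ depends only on $V_K$. So $V_D$ has conditional density $\prod_ip(v_{iD}\mid v_{iK})$ with respect to $\nu_D^{\otimes n}$.

By (C3), $|\log p(u\mid v_{iK})-\log p(u\mid v_{i'K})|\le C\delta$ for all $u$ and all $\{i,i'\}\in\cM_K$. Permuting the rows of $V_D$ by $\pi\in G_K$ thus changes its density by a factor of at most $e^{C\delta|\cM_K|}$.

This permutation has the same effect on $S_D$ as replacing $X$ by $X^\pi$. Hence $e^{\ell_K(\beta)}$ averages to one over these row permutations, which preserve $\nu_D^{\otimes n}$. It follows that $\E e^{\ell_K(\beta)}\le e^{C\delta|\cM_K|}=e^{o(\lambda)}$, and Lemma \ref{null} applies.

\emph{No other set of size at most $|K|$ is adequate.} For $|B|\le s$, the number of $B$-cells is $O(\delta^{-rs})=o(n)$. So, for large $n$,
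\[
t:=|\cM_B|\ge t_*:=\min(n/5,\lambda/\sqrt\delta),\qquad\text{and}\qquad t_*/(\lambda\log^2n)\to\infty.
\]
Let $D=K\setminus B\neq\emptyset$, and condition on features for which the conclusion of Lemma \ref{design} holds. Since $R_\omega^{1/2}\ge(R^D_\omega)^{1/2}-C\delta\sqrt n$, we have $\sum_{\omega\in\cM_B}R_\omega\ge ctn$.

Put $\bar\Delta=\avg_{\pi\in G_B}\Delta_\pi$. Each pair is swapped by half of the group, so H\"older's inequality and Lemma \ref{aff} give
\[
\E e^{\bar\Delta/2}\le\exp\Big(-\frac{\kappa\rho}{16}\sum_{\omega\in\cM_B}R_\omega\Big).
\]
Thus $\bar\Delta\le-ctn\rho$ except with probability $e^{-ct_*}$. With high probability this holds for all such $B$, together with the degree bound $d_*$. We work on that event.

Let $\Delta^D_\pi=\beta_{0D}^\top\{S(X^\pi)-S(X)\}$. At most $2td_*$ edges meet the paired nodes, so
\[
|\Delta_\pi-\Delta^D_\pi|\le C\delta td_*=o(tn\rho).
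\]
Changing whether one pair is swapped changes $\Delta_\pi^D$ by at most $4Ld_*$. The bounded-differences bound on the moment generating function, applied to a uniform $\pi\in G_B$, gives for $y>0$
\[
\ell_B(y\beta_{0D})=-\log\avg_{\pi\in G_B} e^{y\Delta^D_\pi}\ge c\,ytn\rho-Cy^2td_*^2.
\]
Take $y$ to be a small constant times $n\rho/d_*^2$, so that $y\le1$. Then
\[
\ell_B(y\beta_{0D})\ge ct(n\rho/d_*)^2\ge ct_*/\log^2n>\lambda s.
\]
So $B$ is not adequate. \qed

\subsection*{Parts 2 and 3}

The next lemma is the argument of \citet{Zou2006}, written for an information matrix whose eigenvalues may have different orders.

\begin{lemma}\label{lasso}
Let $\cL$ be the log-likelihood of independent observations from canonical exponential families, with a common parameter of fixed dimension and uniformly bounded sufficient statistics. Let $\theta_0$ be fixed, and let the eigenvalues of $J=-\nabla^2\cL(\theta_0)$ lie in $[j_-,j_+]$. If $n^{1/4}j_-^{-1/2}\to0$ and $n^{1/4}(j_-/j_+)^{1/2}\to\infty$, then the estimator \eqref{alasso} satisfies \eqref{oracle}.
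\end{lemma}

\begin{proof}
The likelihood ratio of each observation lies between $e^{-C|\theta-\theta_0|}$ and $e^{C|\theta-\theta_0|}$. Hence
\[
e^{-C|\theta-\theta_0|}J\preceq-\nabla^2\cL(\theta)\preceq e^{C|\theta-\theta_0|}J.
\]
Since $j_-\to\infty$, Lindeberg's theorem shows that $Z=J^{-1/2}\nabla\cL(\theta_0)$ and $J_\cA^{-1/2}\nabla_\cA\cL(\theta_0)$ are asymptotically standard normal. Uniformly for bounded $u$,
\[
\cL(\theta_0+J^{-1/2}u)-\cL(\theta_0)=u^\top Z-|u|^2/2+o(1).
\]
By concavity, $\tilde\theta$ exists with high probability and $J^{1/2}(\tilde\theta-\theta_0)=O_P(1)$. Moving from $\theta_0$ to $\theta_0+J^{-1/2}u$ lowers the penalty by at most $O_P(n^{1/4}j_-^{-1/2})|u|$. By convexity, $J^{1/2}(\hat\theta-\theta_0)=O_P(1)$ as well. In particular, the coordinates in $\cA$ are nonzero with high probability, and $|\nabla\cL(\hat\theta)|=O_P(j_+^{1/2})$.

For $j\notin\cA$ we now have
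\[
|\tilde\theta_j|\,|\partial_j\cL(\hat\theta)|=O_P\{(j_+/j_-)^{1/2}\}=o_P(n^{1/4}).
\]
The optimality conditions force $\hat\theta_j=0$ with high probability. On $\cA$ they give $\nabla_\cA\cL(\hat\theta)=O_P(n^{1/4})$. A Taylor expansion yields
\[
J_\cA^{1/2}(\hat\theta_\cA-\theta_{0\cA})=J_\cA^{-1/2}\nabla_\cA\cL(\theta_0)+o_P(1).\qedhere
\]
\end{proof}

By part 1, it suffices to treat the estimator computed with $K$ in place of $\hat K$.

\begin{proof}[Proof of part 2]
Swapping a simple pair does not change which pairs are simple. Condition on $V$ and on the class of graphs reachable from $X$ by such swaps. On this class $h$ is constant. Also, $S$ is a constant plus one term for the orientation of each simple pair, because no edge joins two of them. Pairs whose swap leaves the graph unchanged have $z_\omega=0$ and can be ignored.

The remaining orientations are therefore independent binary variables with log-likelihood $\cL_c$, up to a constant. We have $|z_\omega|\le C$, the matrix $J$ is constant on the class, and
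\begin{equation}\label{Jb}
c\sum_{\omega\text{ simple}}z_\omega z_\omega^\top\preceq J\preceq CnI.
\end{equation}

To bound the sum from below, condition on $V$ only and use \eqref{couple}. Each pair $\omega\in\cM_\emptyset$ meets $4n-6$ possible edges. Let $e$ be one of them that joins the smaller node of $\omega$ to $\cN_2$, in either direction. Let $E_{\omega e}$ be the event that $W_e\le p_-$ and $W_f>p_+$ for the other $4n-7$.

On $E_{\omega e}$ the pair is simple, with the single edge $e$. Then $z_\omega$ equals a vector $z_{\omega e}$ that depends only on $V$. The sum in \eqref{Jb} therefore dominates
\[
Y=\sum_{\omega,e}1(E_{\omega e})\,z_{\omega e}z_{\omega e}^\top.
\]
The bound \eqref{ES} holds for any coefficient vector. Together with the density bounds in (C3), it shows that $n^{-2}\sum_{\omega,e}z_{\omega e}z_{\omega e}^\top$ has mean at least $cI$. Its entries have variance $O(1/n)$, so it is at least $cI/2$ with high probability. For such $V$,
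\[
\E(Y\mid V)\succeq cMI,\qquad M=n^2p_-(1-p_+)^{4n-7}\ge cne^{-Cn\rho},
\]
where the constant in the exponent depends only on $\kappa$ and $L$.

For a given $\omega$, the events $E_{\omega e}$ are disjoint. Two different pairs share eight possible edges, none of which meets $\cN_2$. So, for $\omega\ne\omega'$,
\[
\rP(E_{\omega e}\cap E_{\omega'e'})=(1-p_+)^{-8}\,\rP(E_{\omega e})\rP(E_{\omega'e'}).
\]
Each entry of $Y$ thus has conditional variance $O(M+\rho M^2)$. For small $c_0$ we have $M\ge cn^{4/5}$, and $\rho\to0$. Chebyshev's inequality gives $J\succeq cMI$ with high probability, which proves the claims about eigenvalues.

Lemma \ref{lasso} applies, with $j_-=n^{3/4}$ and $j_+=Cn$, along every sequence of features and classes that satisfy these bounds. Averaging gives \eqref{oracle}.
\end{proof}

\begin{proof}[Proof of part 3]
Given $V$, the dyads are independent and each of their four states has probability at least $c$. In a direction $(y_1,y_2,b)$, the information of dyad $\{i,j\}$ is therefore of order $y_1^2+f_{ij}^2+f_{ji}^2$, where $f_{ij}=y_2+\sum_{k\in K}b_k^\top a_k(v_{ik},v_{jk})$. By (C3), $\E f_{ij}^2\asymp y_2^2+|b|^2$. The coefficients of the quadratic form $N^{-1}\sum_{i\ne j}f_{ij}^2$ have variance $O(1/n)$. Thus $cNI\preceq J\preceq CNI$ with high probability, and Lemma \ref{lasso} applies conditionally on $V$.
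\end{proof}

\section{Proof of Theorem \ref{T4}}

Let $Q_\mu$ be the law with independent edges of odds $\rho e^{\mu_{ij}}$. Put $\psi(y)=\log(1+\rho e^y)$ and $\Psi(\mu)=\sum_{i\ne j}\psi(\mu_{ij})$. Since $\psi''(y)\le\rho e^y$, shifting one entry from $y$ by $b$, with $|b|\le2$, costs at most $C\rho e^yb^2$ in Kullback--Leibler divergence.

We use Fano's inequality in the following form. If $M\ge2$ laws have average divergence $\bar D$ from a common law, then any rule identifies the true one with average probability at most $(\bar D+\log2)/\log M$.

The next lemma constructs an invariant $h$ with latent labels that align with the observed features. The mechanism resembles exact recovery in block models \citep{Abbe2016}. Write $H(u,v)$ for the number of nodes at which two labelings differ.

\begin{lemma}\label{freeze}
There are absolute constants $c_1\in(0,1)$ and $C_1$ with the following property. Let $\mathcal T$ be a set of at most $n^2$ labels, and let $\cU\subseteq\mathcal T^n$ be closed under permutations of the nodes. Let $0<\alpha\le1$, and let $f^0,f^1:\mathcal T^2\to\mathbb R$ satisfy $|f^0|\le2$ and $|f^1-f^0|\le c_1\alpha$. Put $\mu^l(u)_{ij}=f^l(u_i,u_j)$ and
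\[
h(x)=\rho^{\sum_{i\ne j}x_{ij}}\sum_{u\in\cU}\exp\big\{\langle\mu^1(u),x\rangle-\tfrac12\Psi(2\mu^0(u))\big\}.
\]
Then $h$ is invariant and satisfies (C1) and (C2) with a constant depending only on $L$. Suppose further that $\alpha n\rho\ge C_1\log n$, that $v\in\cU$ satisfies
\begin{equation}\label{rigid}
\|\mu^0(u)-\mu^0(v)\|^2\ge\alpha nH(u,v)\quad\text{for all }u\in\cU,
\end{equation}
and that $\max_{i\ne j}|\mu_{ij}-\mu^0(v)_{ij}|\le c_1\alpha$. Then $P_{h,\mu}$ is within $2/n$ of $Q_{\mu+\mu^1(v)}$ in total variation.
\end{lemma}

\begin{proof}
Invariance follows by permuting $u$, and the two conditions follow from Proposition \ref{prop}. The law $P_{h,\mu}$ is a mixture of the laws $Q_{\mu+\mu^1(u)}$, with weights proportional to $e^{F(u)}$, where
\[
F(u)=\Psi(\mu+\mu^1(u))-\tfrac12\Psi(2\mu^0(u)).
\]
Let $F^0(u)=\Psi(\mu^0(v)+\mu^0(u))-\frac12\Psi(2\mu^0(u))$. On $[-6,6]$ we have $\psi''\ge c\rho$ and $0\le\psi'\le C\rho$. Strong convexity at the midpoint of $2\mu^0(u)$ and $2\mu^0(v)$, together with \eqref{rigid}, gives
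\[
F^0(u)-F^0(v)\le-c\rho\alpha nH(u,v).
\]
In $(F-F^0)(u)-(F-F^0)(v)$, the entries whose two labels are unchanged cancel. At most $2nH(u,v)$ entries remain, and each contributes at most $C\rho c_1\alpha$. For small $c_1$ and large $C_1$, therefore,
\[
F(u)-F(v)\le-5H(u,v)\log n.
\]
At most $n^{3d}$ labelings have $H(u,v)=d$. The total weight of all $u\ne v$ is thus at most $\sum_{d\ge1}n^{-2d}\le2/n$.
\end{proof}

\begin{lemma}\label{rig}
Let $1\le t\le2\log_2n$, $\mathcal T=\{\pm1\}^t$, and
\[
f^0(u,z)=\sum_{k=1}^t\Big(\frac{k}{t^2}u_kz_k+\frac1tu_k\Big).
\]
Let $\cU$ consist of the $n\times t$ sign matrices $U$ with $\|n^{-1}[\one,U]^\top[\one,U]-I\|_F\le n^{-1/3}$, where $\|\cdot\|_F$ is the full Frobenius norm. For large $n$, \eqref{rigid} holds at every element of $\cU$ with $\alpha=ct^{-6}$.
\end{lemma}

\begin{proof}
Take $U,U'\in\cU$, and put $H=H(U,U')$ and $\Xi=\mu^0(U')-\mu^0(U)$.

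Suppose first that $H\le n/(8t)$. If the labels differ at $i$ and agree at $j$, then $\Xi_{ij}=y_i^\top(1,u_j^\top)^\top$, where $y_i$ does not depend on $j$ and $|y_i|\ge2t^{-2}$. The sum of $\Xi_{ij}^2$ over these $j$ is at least
\[
\{n-n^{2/3}-H(t+1)\}|y_i|^2\ge2nt^{-4}.
\]
Hence $\|\Xi\|^2\ge2nHt^{-4}$.

Now let $H>n/(8t)$. Put $\Gamma=\mathrm{diag}(1,\dots,t)/t^2$, $A=U\Gamma U^\top/n$ and $b=U\one/\sqrt n$, and define $A',b'$ from $U'$. Let $y=\|\Xi\|/n+n^{-1/3}$ and $z=(U'-U)\one/t$. For $i\ne j$,
\[
\Xi_{ij}=n(A'-A)_{ij}+z_i,
\]
and $A'-A$ is symmetric with zero diagonal. The antisymmetric part of $\Xi$ has squared norm $\{n|z|^2-(\one^\top z)^2\}/2$, and $|\one^\top z|\le2n^{2/3}$. Hence $|z|\le2\sqrt n\,y$, which gives
\begin{equation}\label{Ab}
|b'-b|\le Cty,\qquad\|A'-A\|_F\le Cy.
\end{equation}

The matrix $O=U(U^\top U)^{-1/2}$ has orthonormal columns, and $\|O-U/\sqrt n\|_F\le n^{-1/3}$. Define $O'$ in the same way. Then \eqref{Ab} remains true with $A,b$ replaced by $O\Gamma O^\top,O\one$, and $A',b'$ replaced likewise.

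The $k$th column of $O$ is $\chi_k(O\Gamma O^\top)O\one$, where $\chi_k(x)=(1-|t^2x-k|)_+$. For symmetric matrices,
\[
\|\chi_k(A')-\chi_k(A)\|_F\le t^2\|A'-A\|_F,
\]
as one sees by expanding both sides in the two eigenbases. So each column of $O'-O$ has norm at most $Ct^{5/2}y$, and
\[
2\sqrt{H/n}\le\|U'-U\|_F/\sqrt n\le Ct^3(\|\Xi\|/n+n^{-1/3}).
\]
Since $H/n>1/(8t)$ and $t=O(\log n)$, the last term is negligible. Thus $\|\Xi\|^2\ge cnHt^{-6}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
\emph{Part 1.} Take $h(x)=\rho^{\sum x_{ij}}$. Under hypothesis $k\in[m]$, let $\zeta_k=\epsilon$ be the only nonzero coefficient. Given $V$, each hypothesis has divergence at most $C\rho n^2\epsilon^2$ from $Q_0$. Apply Fano's inequality.

\emph{Part 2.} Put $t=s-1$. Since $\tau\ge1$, we have $2^t\le n^2$. Take $\mathcal T$, $f^0$, $\cU$ and $\alpha$ from Lemma \ref{rig}. Let the label $v_i\in\mathcal T$ consist of the first $t$ features of node $i$. By Markov's inequality, $v=(v_1,\dots,v_n)\in\cU$ with high probability.

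Under hypothesis $k\in\{s,\dots,m\}$, let
\[
\mu_{ij}=f^0(v_i,v_j)+\epsilon v_{ik}.
\]
The assumptions give $\epsilon^2=o\{1/(n\rho)\}$ and $n\rho\ge(\log n)^{14}$. For large $n$, therefore, $\epsilon\le\min(c_1\alpha,1/t)$ and $\alpha n\rho\ge C_1\log n$. The coefficient vector has support $[t]\cup\{k\}$, $\ell_1$ norm at most 3, and $\beta_{\min}=\epsilon$.

We put a prior on $h$, independent of $V$ and $k$. Draw independent $\xi_u\sim N(0,\sigma^2)$ for $u\in\mathcal T$, with $\sigma=c_1\alpha/(2\sqrt{\log n})$. Let $f^1(u,z)$ be $f^0(u,z)$ plus the truncation of $\xi_u$ to $[-c_1\alpha,c_1\alpha]$, and take $h$ from Lemma \ref{freeze}. Except with probability $2/n$, no label that occurs in $v$ is affected by the truncation. By Lemma \ref{freeze}, when $v\in\cU$, the law of $X$ given $V$ under hypothesis $k$ is within $4/n$ of
\[
\bar Q_k=\E_\xi Q_{\mu^{k,\xi}},\qquad\mu^{k,\xi}_{ij}=2f^0(v_i,v_j)+\xi_{v_i}+\epsilon v_{ik}.
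\]
Let $\bar Q_0$ be the same mixture with $\epsilon=0$.

For each label $u$ that occurs, let $i(u)$ be the first node carrying it, and substitute $\xi'_u=\xi_u+\epsilon v_{i(u)k}$. The law of $\xi'$ has divergence at most $n\epsilon^2/(2\sigma^2)$ from that of $\xi$. Given $\xi'$, the remaining shift in row $i$ is $\epsilon(v_{ik}-v_{i(v_i)k})$. It vanishes except at the $T$ nodes that repeat an earlier label, and
\[
\E T\le\min\Big\{n,\binom n22^{-t}\Big\}\le\tau.
\]
The chain rule, the data processing inequality and $\E e^{\xi'_u}\le C$ give
\[
\mathrm{KL}(\bar Q_k\,\|\,\bar Q_0)\le n\epsilon^2/(2\sigma^2)+C\rho nT\epsilon^2.
\]
Since $\sigma^{-2}=O\{(\log n)^{13}\}=o(\rho\tau)$, the expectation of the right side is $O(\rho n\tau\epsilon^2)=o(\log m)$. Apply Fano's inequality given $V$, with $m-t\ge m/2$ hypotheses, and average over $V$. The Bayes error tends to one, and hence so does $\mathcal R(\epsilon)$.

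\emph{Part 3.} Use the first feature as the label. Take $\mathcal T=\{\pm1\}$, $\cU=\mathcal T^n$ and $f^0(u,z)=u$. Then $\|\mu^0(u)-\mu^0(v)\|^2=4(n-1)H(u,v)$, so \eqref{rigid} holds with $\alpha=1$. For $\gamma\in\{0,c_1\}$, apply Lemma \ref{freeze} with
\[
f^1(u,z)=u-\gamma uz,\qquad\mu_{ij}=v_{i1}+\gamma v_{i1}v_{j1}.
\]
For every $V$, both resulting laws are within $2/n$ of $Q_{2\mu^0(v)}$.
\end{proof}

\end{document}
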